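\documentclass[aps,pre,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\gen}{\mathcal{L}}
\begin{document}

\title{Unexploitable update rules: Stationary distributions of cooperation in well-mixed populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Models of cooperation led by aspiration prescribe a strategy update rule and derive the abundance of cooperation that it yields. They leave open whether a selfish individual would keep to the rule. We study this question for all two-state rules, that is, for arbitrary positive switching probabilities that depend on one's strategy and payoff. The setting is a well-mixed social dilemma in which $N$ individuals share a rule, update one at a time, and value their long-run mean payoff. For every $N$, we find all such rules that no mutant can exploit. Our main result is a rigidity theorem. If the largest gain of a mutant vanishes as $N\to\infty$ and all switching probabilities are at least $e^{-o(N)}$, then the limiting distribution of cooperation is determined by the game and the mean payoff alone. In the donation game, it is a beta distribution, possibly degenerate at full defection or full cooperation. The condition on the switching probabilities is sharp. Even without that condition, unexploitable two-state rules cannot approach a deterministic coexistence of cooperators and defectors. A third state makes this possible. For the donation game and large $N$, we construct a three-state variant of ``Satisfied-Defect, Unsatisfied-Cooperate'' that is exactly unexploitable and whose abundance of cooperation converges to any given aspiration level in $(0,1)$.
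\end{abstract}

\maketitle

\section{Introduction}

In a social dilemma, everyone benefits from the cooperation of others and everyone saves a cost by defecting. Evolutionary models of such dilemmas begin with a rule by which individuals update their strategies, and their predictions depend strongly on this rule. The usual choice is imitation of the more successful. Experiments on the Prisoner's Dilemma (PD) give it little support, however \cite{Gracia,Grujic}.

Rules led by aspiration are a prominent alternative. Under them, an individual only compares its own payoff with a target \cite{Posch,Du}. Their weak selection predictions are robust to population structure \cite{Zhou}, and they can exceed a ceiling on cooperation that binds a broad class of imitation-led rules \cite{Foster}. Lim and Wittek \cite{LW} asked which aspiration-led rule selfish individuals should be expected to use. They encoded rules as two-state automata and imposed two psychological requirements, which single out ``Satisfied-Defect, Unsatisfied-Cooperate'' (SDUC). They found that SDUC can yield almost full cooperation and that its stationary distribution concentrates at the equilibrium of the deterministic dynamics. They also proposed searching a larger space of rules that takes the cost of cooperation into account.

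A rule that explains cooperation among selfish individuals should pass a further test: nobody should gain by abandoning it. We apply this test to the whole space of two-state rules with positive switching probabilities, in well-mixed populations and with long-run mean payoffs. We first find all rules that pass it exactly (Theorem~\ref{th:exact}). They form a family whose dimension grows with the population size, and SDUC is not among them. We then show that this variety disappears in large populations, unless some switching probabilities are exponentially small. Rules that pass the test, even with a vanishing error, can only yield one explicit family of limiting distributions, with the mean payoff as its only parameter (Theorems~\ref{th:bound} and \ref{th:limit}). These distributions remain broad whenever both strategies coexist. Finally, we show for the donation game that one additional state reconciles the test with a deterministic limit (Theorem~\ref{th:three}).

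Some rules that pass the test are known from repeated games. Equalizer strategies fix the payoff of a co-player \cite{BNS,PD}, and belief-free equilibria rest on the same indifference \cite{EV}. The closest work to ours is that of Hilbe \emph{et al.}\ \cite{Hilbe}, who constructed equalizer alliances for multiplayer dilemmas with simultaneous moves. We use their construction for our existence results. Characterizations are available for robust strategies that sustain full cooperation in groups \cite{SP}, and for reactive equilibria of additive games \cite{LHG}. In the theory of mean-field games, equilibria of large populations can fail to converge to the mean-field equilibrium, with Markov strategies \cite{DGG} and with history-dependent ones \cite{CR}. Convergence has been proved for open-loop equilibria under a monotonicity condition \cite{TZ}. To our knowledge, the distributions that can arise as limits of Markov equilibria in a social dilemma have not been determined before.

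\section{Model Definition}

We consider a well-mixed population of size $N\ge2$ and write $n=N-1$. Each individual cooperates ($C$) or defects ($D$). When there are $i$ cooperators, the payoffs are
\begin{equation}
\pi_C(i)=u_C\!\left(\frac{i-1}{n}\right),\qquad
\pi_D(i)=u_D\!\left(\frac{i}{n}\right).
\end{equation}
Throughout, a \emph{social dilemma} is a pair of strictly increasing Lipschitz functions $u_C,u_D:[0,1]\to[-1,1]$ with
\begin{equation}
c(x):=u_D(x)-u_C(x)>0\quad\text{on }[0,1],\qquad u_C(1)>u_D(0).
\end{equation}
Up to a rescaling of payoffs, this includes every PD game as well as games with nonlinear public benefits. The \emph{donation game} of Ref.~\cite{LW} has $u_C(x)=x-\rho$ and $u_D(x)=x$, with cost $\rho\in(0,1)$. For it, we set
\begin{equation}
\theta=\frac{1-\rho}{\rho}.
\end{equation}

We write $x_i=i/N$ and $c_i=\pi_D(i)-\pi_C(i)$, so that $\min c\le c_i\le2$ for $1\le i\le n$. Quantities that are undefined at $i=0$ or $i=N$ always appear with a zero coefficient, and such terms are omitted.

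\section{Aspiration-based Strategy Update}

\subsection{Space of two-state rules}

At each time step, one individual is drawn uniformly at random to update. A \emph{two-state rule} is any collection of switching probabilities
\begin{equation}
p_i=q_{D\to C}(i)\in(0,1]\quad(0\le i\le n),\qquad
q_i=q_{C\to D}(i)\in(0,1]\quad(1\le i\le N).
\end{equation}
We denote the smallest of them by $\varepsilon$. An individual's strategy and payoff determine $i$, so these rules need no information on the payoffs of others. We assume neither smoothness nor monotonicity, and a rule may depend on $N$ and on the game.

Let $f(z)=1/(1+e^{-\beta z})$, where $\beta\ge0$ is the selection intensity, and let $A$ be the aspiration level. SDUC has $p_i=f(A-\pi_D(i))$ and $q_i=f(\pi_C(i)-A)$. The conventional rule ``Satisfied-Stay, Unsatisfied-Shift'' (SSUS) has the same $p_i$ and $q_i=f(A-\pi_C(i))$. The space also contains noisy versions of all the other automata of Ref.~\cite{LW}, noisy best responses, and pairwise imitation with mutation.

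When everyone follows the rule, $i$ is an irreducible birth-death chain. Its stationary distribution $\psi$ obeys detailed balance, with fluxes
\begin{equation}
J_i:=(1-x_i)\psi_i\,p_i=x_{i+1}\psi_{i+1}\,q_{i+1}\qquad(0\le i\le n).
\label{eq:balance}
\end{equation}
Let $X=i/N$ be the abundance of cooperation and $\avg{\cdot}$ the stationary mean. The mean payoffs of cooperators, of defectors, and of all individuals are
\begin{equation}
g_C=\frac{\avg{X\pi_C}}{\avg{X}},\qquad
g_D=\frac{\avg{(1-X)\pi_D}}{\avg{1-X}},\qquad
g=\avg{X}g_C+\avg{1-X}g_D .
\end{equation}

\subsection{Exploitability}

Suppose that $n$ residents follow the rule and one mutant does not. The mutant is drawn to update like everyone else, but may then choose its strategy in any way, using the whole history. Its long-run payoff is the upper limit of the time average of its expected payoff. Let $g^*$ be the supremum of this quantity over all mutants. We call
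\begin{equation}
\delta=g^*-g\ge0
\end{equation}
the \emph{exploitability} of the rule, and we call the rule \emph{unexploitable} if $\delta=0$. Unexploitable rules are thus symmetric Nash equilibria of the game in which individuals choose their update rules.

Against a two-state rule, $g^*$ does not depend on the initial state. It is attained by a mutant that reacts only to its current strategy and payoff (Appendix~\ref{app:exact}), so exploitation never requires more information than the residents have.

\section{Finite Populations}

\subsection{Rules with $\delta=0$}

For a distribution $\psi$ and a number $h$, we define the partial sums
\begin{equation}
G^C_i(h)=\sum_{j\le i}x_j\psi_j\,[h-\pi_C(j)],\qquad
G^D_i(h)=\sum_{j\le i}(1-x_j)\psi_j\,[h-\pi_D(j)].
\label{eq:G}
\end{equation}

\begin{theorem}\label{th:exact}
In any social dilemma and for any $N\ge2$, every two-state rule obeys
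\begin{equation}
\delta\ge\max(g_C,g_D)-g.
\label{eq:simple}
\end{equation}
A strictly positive distribution $\psi$ on $\{0,\dots,N\}$ is the stationary distribution of an unexploitable two-state rule if and only if $g_C=g_D$. This rule is unique up to a common factor in all switching probabilities. It is given by Eq.~\eqref{eq:balance} and
\begin{equation}
\frac{J_i}{J_{i-1}}=\frac{N-i}{i}\,\frac{G^C_i(g)}{G^D_{i-1}(g)}\qquad(1\le i\le n).
\label{eq:recursion}
\end{equation}
\end{theorem}

The derivation is in Appendix~\ref{app:exact}.

In the donation game, let $m=\avg{X}$, and let $r$ be the stationary correlation coefficient between the strategies of two distinct individuals. Then $g_C-g_D=r-\rho$. The condition of Theorem~\ref{th:exact} becomes $r=\rho$, or equivalently
\begin{equation}
\operatorname{Var}X=m(1-m)\left(\rho+\frac{1-\rho}{N}\right).
\label{eq:variance}
\end{equation}
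This is Hamilton's rule \cite{Hamilton} with equality, in the form where behavioral assortment replaces kinship \cite{Queller,FD}.

It is only one constraint on $\psi$. Take any distribution on $[0,1]$ with mean $m\in(0,1)$ and variance $\rho m(1-m)$, and use it to mix binomial distributions. The mixture is strictly positive and has $r=\rho$. Hence every distribution with such a mean and variance is a limit of stationary distributions of unexploitable rules. Section~\ref{sec:infinite} shows that, for each $m$, all but one of these limits require exponentially small switching probabilities.

\subsection{$\delta$ of SSUS and SDUC}

Given that $k$ co-players cooperate, the stationary odds that an individual cooperates are $p_k/q_{k+1}$. In the donation game with $y=k/n$, these odds are
\begin{equation}
\frac{1+e^{-\beta\rho}e^{\beta(y-A)}}{1+e^{\beta(y-A)}}\quad\text{for SSUS},\qquad
\frac{1+e^{\beta\rho}e^{-\beta(y-A)}}{1+e^{\beta(y-A)}}\quad\text{for SDUC}.
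\end{equation}
Both are nonincreasing in $y$, so $r\le0$. Since $g_D-g=m(\rho-r)$, Eq.~\eqref{eq:simple} gives
\begin{equation}
\delta\ge\rho\avg{X}
\end{equation}
for both rules and for all $N$, $A$ and $\beta$. A mutant gains at least the whole cost that a resident pays.

\subsection{Equalizers}

An explicit family of unexploitable rules is provided by the equalizer alliances of Ref.~\cite{Hilbe}, which also work when individuals update one at a time. For $u_D(0)<g<u_C(1)$ and $\tau>0$, let
\begin{equation}
p_i=\frac{\tau}{n}\left[ic_i+g-\pi_D(i)\right],\qquad
q_i=\frac{\tau}{n}\left[(N-i)c_i+\pi_C(i)-g\right],
\label{eq:equalizer}
\end{equation}
provided that these numbers lie in $(0,1]$. Substitution yields
\begin{equation}
(n-i)p_i-iq_i=\tau[g-\pi_D(i)],\qquad
(N-i)p_i-(i-1)q_i=\tau[g-\pi_C(i)].
\label{eq:drift}
\end{equation}
Thus, whenever the mutant has payoff $\pi$, the number of cooperating residents changes by $\tau(g-\pi)/N$ per step on average. This number is bounded, so every mutant earns exactly $g$ in the long run. That includes a mutant who follows the rule, and hence $\delta=0$.

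In the donation game, take $g=(1-\rho)m$ with $0<m<1$, and $\tau=n/[\rho(n+\theta)]$. An updating individual with $k$ cooperating co-players then takes $C$ with probability
\begin{equation}
P(k)=p_k=1-q_{k+1}=\frac{k+\theta m}{n+\theta}.
\label{eq:linear}
\end{equation}
Equivalently, it cooperates when the benefit $k/n$ that it receives meets an aspiration drawn uniformly from $[-\theta m/n,\,1+\theta(1-m)/n]$. This is the mirror image of SDUC, with the cost left out of the comparison. As a Markov chain, it is the neutral Moran model with mutation \cite{Moran}, or Kirman's recruitment model \cite{Kirman}, whose stationary distribution is well known to have a beta limit.

\subsection{Stationary distributions of rules with small $\delta$}

We now bound the exploitability of an arbitrary rule in terms of the whole shape of its stationary distribution. For $x\in[0,1]$, let
\begin{equation}
\Phi(x)=\sum_{j:\,x_j\le x}\psi_j\Big\{(1-x)\,x_j\,[g-\pi_C(j)]-x\,(1-x_j)\,[g-\pi_D(j)]\Big\},
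\label{eq:Phi}
\end{equation}
and let $\|\Phi\|=\sup_x|\Phi(x)|$. This function depends on the rule only through $\psi$.

\begin{theorem}\label{th:bound}
In any social dilemma and for any $N\ge2$, every two-state rule obeys
\begin{equation}
\|\Phi\|\le17\,\delta+27\sqrt{\frac{\ln(N/\varepsilon)}{N-1}}.
\label{eq:main}
\end{equation}
\end{theorem}

The derivation is in Appendix~\ref{app:bound}, and its idea is as follows. Consider the advantage $U_i$, to an optimal mutant, of being one of the defectors rather than one of the $i$ cooperators. Along a stretch on which $\Phi$ stays away from zero, $U_i$ must change exponentially. The product $\varepsilon\psi_iU_i$ is at most of order $N$, so the population is almost never found in such a stretch. But $\Phi$ can increase only where the population is found. It therefore cannot rise far above zero, nor return to zero from far below.

In the donation game, with $m=\avg{X}$, the function $\Phi$ controls every moment of $X$:
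\begin{equation}
\left|\avg{X^k}-\prod_{j=0}^{k-1}\frac{\theta m+j}{\theta+j}\right|
\le\frac{k-1}{\rho}\left(2\|\Phi\|+\frac1n\right)\qquad(k\ge1).
\label{eq:moments}
\end{equation}
This is derived in Appendix~\ref{app:moments}. The product is the $k$th moment of the beta distribution with parameters $\theta m$ and $\theta(1-m)$.

\section{Infinite Populations}\label{sec:infinite}

\subsection{Limiting distributions}

Let $\bar u(x)=xu_C(x)+(1-x)u_D(x)$ be the mean payoff at abundance $x$. For $u_D(0)<g<u_C(1)$, let $\mu_g$ be the distribution on $(0,1)$ with density proportional to
\begin{equation}
\frac{1}{c(x)\,x(1-x)}\exp\left[\int_{1/2}^{x}\frac{g-\bar u(y)}{c(y)\,y(1-y)}\,dy\right].
\label{eq:wright}
\end{equation}
For $g=u_D(0)$ and $g=u_C(1)$, let $\mu_g$ be the point mass at $0$ and at $1$, respectively.

\begin{theorem}\label{th:limit}
Fix a social dilemma.

(a) Consider any sequence of two-state rules with $N\to\infty$ such that
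\begin{equation}
\delta_N\to0,\qquad \frac{\ln(1/\varepsilon_N)}{N}\to0,
\label{eq:conditions}
\end{equation}
and whose mean payoffs $g_N$ converge to some $g$. Then $u_D(0)\le g\le u_C(1)$, and the stationary distribution of $X$ converges weakly to $\mu_g$.

(b) Every $g\in[u_D(0),u_C(1)]$ arises in this way, with $\delta_N=0$ and $\varepsilon_N\ge1/(4N^2)$ for all large $N$.

(c) The second condition in Eq.~\eqref{eq:conditions} is sharp. In the donation game, for every $\kappa>0$, there are two-state rules with $\delta_N=0$ and $\varepsilon_N\ge e^{-\kappa N}$ for all large $N$ whose stationary distributions converge to a limit different from every $\mu_g$.
\end{theorem}

The derivation is in Appendix~\ref{app:limit}. Convergence of $g_N$ can always be arranged along a subsequence. Parts (a) and (b) therefore determine all possible limits under Eq.~\eqref{eq:conditions}.

In the donation game, $g=(1-\rho)m$ where $m$ is the limiting mean abundance. For $0<m<1$, Eq.~\eqref{eq:wright} becomes
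\begin{equation}
\mu_g(dx)\propto x^{\theta m-1}(1-x)^{\theta(1-m)-1}\,dx .
\label{eq:beta}
\end{equation}
For instance, let $\rho=1/3$ and $m=1/2$. Then $X$ is asymptotically uniform on $[0,1]$ under every sequence of rules that obeys Eq.~\eqref{eq:conditions}.

Equation~\eqref{eq:wright} has the form of Wright's distribution of gene frequencies \cite{Wright}. In population genetics, the parameters of that distribution are set by the mechanism of reproduction and mutation. Here, no mechanism has been specified, and they are set by the game and the mean payoff.

\subsection{Correspondence between stochastic and deterministic dynamics}

Under SDUC, a large population stays close to an equilibrium of the deterministic dynamics \cite{LW}. For two-state rules, such a correspondence always comes with exploitability. If $X\to x^*\in(0,1)$ in probability, then $g_C\to u_C(x^*)$ and $g_D\to u_D(x^*)$. Equation~\eqref{eq:simple} gives
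\begin{equation}
\liminf_{N\to\infty}\delta_N\ge x^*c(x^*)>0,
\label{eq:nogo}
\end{equation}
with no condition on $\varepsilon_N$.

Theorem~\ref{th:limit} also excludes rules that alternate between several stable equilibria, as long as $\varepsilon_N\ge e^{-o(N)}$. In fact, it leaves no deterministic motion at all. In part (a), let $u_D(0)<g<u_C(1)$, and suppose that $p_i-p(x_i)$ and $q_i-q(x_i)$ tend to zero uniformly for continuous functions $p$ and $q$. For smooth $\phi$, stationarity of $\avg{\phi(X)}$ gives $\int\phi'(x)[(1-x)p(x)-xq(x)]\,\mu_g(dx)=0$ in the limit. Since $\mu_g$ has a positive density, the mean-field equation must be
\begin{equation}
\frac{dx}{dt}=(1-x)p(x)-xq(x)=0\qquad\text{for all }x\in[0,1].
\end{equation}

\section{Satisfied-Defect with Rare Commitment}

We now show that Eq.~\eqref{eq:nogo} is a limitation of having only two states. Consider the donation game and an aspiration level $A\in(0,1)$. We add a state $C^*$ of \emph{committed} cooperation, which acts as $C$ in the game. Let
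\begin{equation}
\gamma=\frac{1}{\sqrt{\ln N}},\qquad m=A+\gamma,\qquad M=N^3,
\end{equation}
with $N$ large enough that $m<1$, and let $P(k)$ be as in Eq.~\eqref{eq:linear}. An updating individual with payoff $\pi$ and $k$ cooperating co-players follows Table~\ref{tab:rule}. It can infer $k$ from its payoff and the cost that it pays.

\begin{table}[h]
\caption{Probabilities of the next state under the three-state rule.}
\label{tab:rule}
\begin{tabular}{l|c@{\qquad}c@{\qquad}c}
\hline\hline
Current state & $D$ & $C$ & $C^*$\\
\hline
$D$ or $C$, unsatisfied ($\pi<A$) & $1-P(k)$ & $P(k)$ & $0$\\
$D$ or $C$, satisfied ($\pi\ge A$) & $1-P(k)/M$ & $0$ & $P(k)/M$\\
$C^*$ & $[1-P(k)]/M$ & $0$ & $1-[1-P(k)]/M$\\
\hline\hline
\end{tabular}
\end{table}

As in SDUC, only unsatisfied individuals take $C$. A satisfied individual without a commitment almost always defects. On rare occasions, it commits to cooperating for a long time instead. Exploitability is defined as before, and the mutant may even observe who is committed.

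\begin{theorem}\label{th:three}
In the donation game, fix $\rho,A\in(0,1)$. For all large $N$, the rule of Table~\ref{tab:rule} is unexploitable and has a unique stationary distribution, under which
\begin{equation}
\avg{|X-A|}=O\!\left(\frac{1}{\sqrt{\ln N}}\right).
\label{eq:three}
\end{equation}
\end{theorem}

The derivation is in Appendix~\ref{app:three}. Together with Eq.~\eqref{eq:nogo}, this gives the least number of states for the donation game. Among rules under which a switch of strategy is always possible, three states are necessary and sufficient to combine unexploitability with a deterministic coexistence of both strategies.

\section{Summary and Discussion}

We have searched the space of two-state update rules for those that a selfish individual has no reason to abandon. In a finite population, they correspond, up to their speed, to the positive distributions under which cooperators and defectors earn the same. In a large population without exponentially small switching probabilities, they all yield the distributions of Eq.~\eqref{eq:wright}, and so do all rules of vanishing exploitability. Predictions of evolutionary models are usually sensitive to the details of the update rule. Within this class, the details affect the limiting distribution only through the mean payoff.

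The cost of cooperation has an unusual role here. The mean abundance of cooperation increases with the cost under SDUC and decreases with it under SSUS \cite{LW}. Among unexploitable rules for the donation game, any mean $m\in(0,1)$ is possible at any cost. For two-state rules, the cost instead fixes the fluctuations, whose variance tends to $\rho m(1-m)$. A large population with a steady intermediate level of cooperation thus cannot be following an unexploitable two-state rule, though it may be following one with three states.

Our results assume a common rule, a well-mixed population, one update at a time, and undiscounted payoffs. The last assumption matters for the three-state rule in particular, since its commitments last for at least $N^3$ updates on average. Unexploitability is also weaker than evolutionary stability, because mutants are neutral against the rules found here. We have not studied whether selection among rules leads to them. It also remains open which limiting distributions are possible with three or more states, and what replaces Eq.~\eqref{eq:wright} on networks.

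\appendix

\section{Derivation of Theorem~\ref{th:exact}}\label{app:exact}

We use a standard fact \cite[Chaps.~8 and 9]{Puterman}. Consider a Markov decision problem with finitely many states and actions, in which every state can be reached from every other under some policy. Then there are a constant $g^*$ and a function $v$ such that, in every state, $g^*+v$ equals the maximum over actions of the reward plus the expected next value of $v$. In any such solution, $g^*$ is the optimal long-run mean reward from every initial state. It is attained by always taking a maximizing action.

The state of the mutant is its strategy together with the total number $i$ of cooperators. Its action is the strategy to take if it is drawn. All states communicate, because the residents' switching probabilities are positive. Write $v=NV$ and
\begin{equation}
\Delta_i=V_C(i+1)-V_D(i)\quad(0\le i\le n),\qquad
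U_i=V_D(i)-V_C(i)\quad(1\le i\le n).
\end{equation}
With $z^\pm=\max(\pm z,0)$, the optimality equations are
\begin{align}
g^*&=\pi_C(i)+(N-i)p_i[V_C(i+1)-V_C(i)]-(i-1)q_i[V_C(i)-V_C(i-1)]+\Delta_{i-1}^-,\label{eq:optC}\\
g^*&=\pi_D(i)+(n-i)p_i[V_D(i+1)-V_D(i)]-iq_i[V_D(i)-V_D(i-1)]+\Delta_i^+,\label{eq:optD}
\end{align}
for $1\le i\le N$ and $0\le i\le n$, respectively.

Abbreviate $G^C_i=G^C_i(g^*)$ and $G^D_i=G^D_i(g^*)$, and let
\begin{equation}
R^C_i=\sum_{j=1}^{i}x_j\psi_j\Delta_{j-1}^-,\qquad
R^D_i=\sum_{j=0}^{i}(1-x_j)\psi_j\Delta_j^+ .
\end{equation}
Multiply Eq.~\eqref{eq:optC} by $x_i\psi_i$. By Eq.~\eqref{eq:balance}, the coefficients of its two brackets become $iJ_i$ and $(i-1)J_{i-1}$. Multiplying Eq.~\eqref{eq:optD} by $(1-x_i)\psi_i$ similarly gives $(n-i)J_i$ and $(n-i+1)J_{i-1}$. Both sums over $i$ telescope:
\begin{align}
G^C_i-R^C_i&=iJ_i(\Delta_i+U_i)\quad(1\le i\le n), & G^C_N&=R^C_N,\label{eq:fluxC}\\
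G^D_i-R^D_i&=(n-i)J_i(\Delta_i+U_{i+1})\quad(0\le i<n), & G^D_n&=R^D_n.\label{eq:fluxD}
\end{align}
The identities on the right say that $\avg{X}(g^*-g_C)=R^C_N\ge0$ and $\avg{1-X}(g^*-g_D)=R^D_n\ge0$. This proves Eq.~\eqref{eq:simple}. Adding them, we obtain
\begin{equation}
\delta=R^C_N+R^D_n=\sum_{i=0}^{n}e_i,\qquad
e_i:=(1-x_i)\psi_i\Delta_i^++x_{i+1}\psi_{i+1}\Delta_i^-\ \ge\ J_i|\Delta_i|,
\label{eq:regret}
\end{equation}
where the inequality uses $p_i,q_{i+1}\le1$.

Suppose that $\delta=0$. Then $g^*=g=g_C=g_D$ and all $\Delta_i$ vanish. Equations~\eqref{eq:fluxC} and \eqref{eq:fluxD} reduce to
\begin{equation}
G^C_i(g)=iJ_iU_i,\qquad G^D_{i-1}(g)=(N-i)J_{i-1}U_i\qquad(1\le i\le n).
\label{eq:fluxzero}
\end{equation}
Whenever $\psi>0$ and $g_C=g_D$, the left-hand sides are positive, because the payoffs are strictly increasing and the complete sums vanish. Eliminating $U_i$ gives Eq.~\eqref{eq:recursion}. This determines $J$, and hence the rule, up to a common factor.

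Conversely, let $\psi>0$ obey $g_C=g_D$. Define $J$ by Eq.~\eqref{eq:recursion} and the rule by Eq.~\eqref{eq:balance}, with $J_0>0$ so small that all switching probabilities are at most $1$. Then $\psi$ is stationary, and there are numbers $U_i$ that satisfy both parts of Eq.~\eqref{eq:fluxzero}. Set $V_D(i)=V_C(i+1)=U_1+\dots+U_i$ for $0\le i\le n$. Equations~\eqref{eq:fluxC} and \eqref{eq:fluxD} now hold with $\Delta=0$ and with $g$ in place of $g^*$. Their successive differences give the optimality equations with the constant $g$. Hence $\delta=0$. \qed

\section{Derivation of Eq.~\eqref{eq:main}}\label{app:bound}

We keep the notation of Appendix~\ref{app:exact}. For $0\le i\le n$, let
\begin{equation}
y_i=\frac in,\qquad F_i=G^C_i+G^D_i,\qquad H_i=(1-y_i)G^C_i-y_iG^D_i .
\end{equation}
We bound $H_i$ and then compare it with $\Phi$.

\subsection{Basic estimates}

The terms of $G^C$ change sign at most once, from positive to negative, and their complete sum is nonnegative. The same holds for $G^D$. Since all payoffs lie in $[-1,1]$,
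\begin{equation}
G^C_i\ge0,\qquad G^D_j\ge0,\qquad G^C_i+G^D_j\le2,\qquad 0\le R^C_i,R^D_j\le\delta\le2
\end{equation}
for all $i$ and $j$. Also, $H_0=0$ and $H_n=-R^D_n\in[-\delta,0]$. Using $(1-y_{i-1})x_i=y_i(1-x_i)$, we find
\begin{equation}
H_i-H_{i-1}=y_i(1-x_i)\,c_i\,\psi_i-\frac{G^C_i+G^D_{i-1}}{n}\qquad(1\le i\le n),
\label{eq:step}
\end{equation}
and therefore
\begin{equation}
-\frac2n\le H_i-H_{i-1}\le2\psi_i .
\label{eq:stepbound}
\end{equation}

Let $1\le i<n$. Eliminating $\Delta_i$ between Eqs.~\eqref{eq:fluxC} and \eqref{eq:fluxD} gives
\begin{equation}
\big|\,n\,y_i(1-y_i)J_i\,(U_i-U_{i+1})-H_i\,\big|\le\delta .
\label{eq:difference}
\end{equation}
The same two equations, with $J_i|\Delta_i|\le e_i$, give
\begin{equation}
iJ_iU_i\le2+ne_i\le2N,\qquad (n-i)J_iU_{i+1}\le2+ne_i\le2N .
\label{eq:upper}
\end{equation}
Finally, $G^C_i=y_iF_i+H_i$ and $G^D_i=(1-y_i)F_i-H_i$. Dividing Eq.~\eqref{eq:fluxC} by $y_i$ and Eq.~\eqref{eq:fluxD} by $1-y_i$, we obtain
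\begin{equation}
nJ_iU_i\ge F_i-ne_i\quad\text{if }H_i\ge\delta,\qquad
nJ_iU_{i+1}\ge F_i-ne_i\quad\text{if }H_i\le-\delta .
\label{eq:lower}
\end{equation}

Set
\begin{equation}
\Lambda=\ln\frac N\varepsilon,\qquad
\eta=16\delta+24\sqrt{\frac\Lambda n},\qquad
\ell=\left\lfloor\frac{\eta n}{8}\right\rfloor .
\end{equation}
Since $n\Lambda\ge\ln2$, we have $\eta n/8>2$, and
\begin{equation}
\ell\ge\frac{\eta n}{16}\ge n\delta,\qquad
\frac{\eta n}{4}-2-n\delta\ge1,\qquad
\frac{\eta\ell}{6}\ge\frac{\eta^2n}{96}\ge6\Lambda .
\label{eq:constants}
\end{equation}
For any set $I$ of $\ell$ indices, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:regret} then yield
\begin{equation}
\sum_{i\in I}\frac{\eta/2}{2+ne_i}\ge\frac\eta2\,\frac{\ell^2}{2\ell+n\delta}\ge\frac{\eta\ell}{6}\ge6\Lambda .
\label{eq:growth}
\end{equation}

\subsection{$H_j>\eta$ implies $\psi_j\le N^{-2}$}

If $H_j>\eta$, then $1\le j<n$. Let $t$ be the first index after $j$ with $H_t<\eta/2$, which exists because $H_n\le0$. By Eq.~\eqref{eq:stepbound}, $H$ falls by at most $\eta/4$ in $\ell$ steps. Thus $t>j+\ell$, and $H_i\ge3\eta/4$ for $j\le i\le j+\ell$. For $j\le i<t$ we have $H_i\ge\eta/2>\delta$, so Eq.~\eqref{eq:difference} gives
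\[
U_j>U_{j+1}>\dots>U_t .
\]

We first bound $U_{j+\ell}$ from below. The first term on the right of Eq.~\eqref{eq:step} is nonnegative, so
\[
\frac{\eta n}{4}\le n(H_{j+\ell}-H_t)\le\sum_{i=j+\ell+1}^{t}\left(G^C_i+G^D_{i-1}\right)\le2+\sum_{i=j+\ell}^{t-1}F_i .
\]
With Eqs.~\eqref{eq:lower} and \eqref{eq:constants}, it follows that
\[
nU_{j+\ell}\sum_{i=j+\ell}^{t-1}J_i\ge\sum_{i=j+\ell}^{t-1}nJ_iU_i\ge\frac{\eta n}{4}-2-n\delta\ge1 .
\]
As $\sum_iJ_i\le1$, we get $U_{j+\ell}\ge1/n$.

Thus $U_j,\dots,U_{j+\ell}$ are positive. For $j\le i<j+\ell$, Eqs.~\eqref{eq:difference} and \eqref{eq:upper} give
\[
\ln\frac{U_i}{U_{i+1}}\ge\frac{iJ_i(U_i-U_{i+1})}{iJ_iU_i}\ge\frac{H_i-\delta}{2+ne_i}\ge\frac{\eta/2}{2+ne_i}.
\]
By Eq.~\eqref{eq:growth}, $U_j\ge(N/\varepsilon)^6/n$. On the other hand, $jJ_j=j(1-x_j)\psi_jp_j\ge\varepsilon\psi_j/2$, and $jJ_jU_j\le2N$. Hence
\[
\psi_j\le\frac{4N}{\varepsilon U_j}\le\frac{4}{N^4}\le\frac1{N^2}.
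\]

\subsection{$H_j<-\eta$ implies $\psi_{j+1}\le N^{-2}$}

Again $1\le j<n$. Let $t$ be the last index before $j$ with $H_t>-\eta/2$, which exists because $H_0=0$. By Eq.~\eqref{eq:stepbound}, $t<j-\ell$, and $H_i\le-3\eta/4$ for $j-\ell\le i\le j$. Equation~\eqref{eq:difference} gives $U_{t+1}<\dots<U_{j+1}$. From Eq.~\eqref{eq:step},
\[
\frac{\eta n}{4}\le n(H_t-H_{j-\ell})\le2+\sum_{i=t+1}^{j-\ell}F_i .
\]
The second part of Eq.~\eqref{eq:lower} now gives $\sum_{i=t+1}^{j-\ell}nJ_iU_{i+1}\ge1$, and so $U_{j-\ell+1}\ge1/n$. For $j-\ell<i\le j$,
\[
\ln\frac{U_{i+1}}{U_i}\ge\frac{(n-i)J_i(U_{i+1}-U_i)}{(n-i)J_iU_{i+1}}\ge\frac{\eta/2}{2+ne_i}.
\]
Thus $U_{j+1}\ge(N/\varepsilon)^6/n$. Since $(n-j)J_j=(n-j)x_{j+1}\psi_{j+1}q_{j+1}\ge\varepsilon\psi_{j+1}/2$, Eq.~\eqref{eq:upper} gives $\psi_{j+1}\le N^{-2}$.

\subsection{Bound on $\Phi$}

By Eq.~\eqref{eq:stepbound} and the last two subsections, $H_i-H_{i-1}\le2/N^2$ whenever $H_i>\eta$ or $H_{i-1}<-\eta$. There are fewer than $N$ steps in total. Starting from $H_0=0$, the sequence therefore cannot exceed $\eta+2/N$. Nor can it fall below $-\eta-2/N$, because it must return to $H_n\ge-\eta$. Hence
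\begin{equation}
|H_i|\le\eta+\frac2N\qquad(0\le i\le n).
\end{equation}

Given $x\in[0,1]$, let $i=\min(\lfloor Nx\rfloor,n)$. Then $\Phi(x)=(1-x)G^C_i(g)-xG^D_i(g)$; at $x=1$, the term $j=N$ of Eq.~\eqref{eq:Phi} vanishes. Replacing $g$ by $g^*$ changes this expression by at most $\delta$. Both $x$ and $y_i$ lie in $[x_i,x_{i+1}]$, so replacing $x$ by $y_i$ then changes it by at most $2/N$. We conclude that $\|\Phi\|\le\eta+\delta+4/N$. Since $4/N\le3\sqrt{\Lambda/n}$ for all $N\ge2$, Eq.~\eqref{eq:main} follows. \qed

\section{Derivation of Eq.~\eqref{eq:moments}}\label{app:moments}

In the donation game, $c_i=\rho+1/n$ and $X\pi_C+(1-X)\pi_D=(1-\rho)X$. Writing $x=X+(x-X)$ in Eq.~\eqref{eq:Phi}, we get
\[
\Phi(x)=\avg{\left[(\rho+1/n)X(1-X)-(1-\rho)(m-X)(x-X)\right]\mathbf 1_{\{X\le x\}}}.
\]
We integrate over $x$ and use $\avg{m-X}=0$ to obtain
\[
k\Phi(1)-k(k-1)\int_0^1x^{k-2}\Phi(x)\,dx=\avg{(\rho+1/n)\,kX^k(1-X)+(1-\rho)(m-X)X^k},
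\]
where the integral term is absent for $k=1$. The left-hand side is at most $2k\|\Phi\|$ in absolute value. Dividing by $\rho(k+\theta)$ gives
\[
\left|\avg{X^{k+1}}-\frac{k+\theta m}{k+\theta}\avg{X^k}\right|\le\frac1\rho\left(2\|\Phi\|+\frac1n\right).
\]
Equation~\eqref{eq:moments} follows by induction from $\avg{X}=m$. \qed

\section{Derivation of Theorem~\ref{th:limit}}\label{app:limit}

\emph{Part (a).} By compactness, it suffices to identify an arbitrary subsequential weak limit $\mu$ of the distributions of $X$. We have $g=\int\bar u\,d\mu$. Define
\[
F(x)=\int_{[0,x]}[g-\bar u(y)]\,\mu(dy).
\]
At each $x\in(0,1)$ that is not an atom of $\mu$, the functions in Eq.~\eqref{eq:Phi} converge to
\[
\int_{[0,x]}\Big\{c(y)y(1-y)-(x-y)[g-\bar u(y)]\Big\}\mu(dy)
=\int_{[0,x]}c(y)y(1-y)\,\mu(dy)-\int_0^xF(y)\,dy .
\]
This limit is zero by Theorem~\ref{th:bound} and Eq.~\eqref{eq:conditions}. By right continuity, the expression vanishes on all of $(0,1)$. Hence
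\begin{equation}
\mu(dx)=\frac{F(x)}{c(x)\,x(1-x)}\,dx\qquad\text{on }(0,1).
\label{eq:density}
\end{equation}
(In the donation game, this is a form of the Stein characterization of the beta distribution \cite{GR}.) It follows that $F$ is continuous on $(0,1)$, and then that it is continuously differentiable, with $F'=(g-\bar u)F/[c\,x(1-x)]$. Thus
\begin{equation}
F(x)=F(1/2)\exp\left[\int_{1/2}^x\frac{g-\bar u(y)}{c(y)\,y(1-y)}\,dy\right],\qquad F(1/2)\ge0 .
\label{eq:Fsolution}
\end{equation}

It remains to treat the endpoints. By the definition of $F$,
\[
F(0+)=[g-u_D(0)]\,\mu(\{0\}),\qquad F(1-)=[u_C(1)-g]\,\mu(\{1\}).
\]
Both limits must vanish, since otherwise Eq.~\eqref{eq:density} would give $\mu$ infinite mass.

If $F(1/2)=0$, then $\mu$ is supported on $\{0,1\}$. It cannot charge both points, because $u_D(0)\ne u_C(1)$. So $\mu$ is the point mass at $0$ with $g=u_D(0)$, or the point mass at $1$ with $g=u_C(1)$.

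If $F(1/2)>0$, we use the Lipschitz property in Eq.~\eqref{eq:Fsolution}. It shows that $F(x)$ lies between two positive multiples of
\[
x^{[g-u_D(0)]/c(0)}\,(1-x)^{[u_C(1)-g]/c(1)} .
\]
Since $F$ vanishes at both ends, $u_D(0)<g<u_C(1)$. Then $\mu$ has no atoms at the endpoints, and Eq.~\eqref{eq:density} gives $\mu=\mu_g$. The same comparison shows that Eq.~\eqref{eq:wright} is integrable for every $g$ in this open interval.

\emph{Part (b).} Choose $g_N\to g$ with $u_D(0)+1/N\le g_N\le u_C(1)-1/N$, and use Eq.~\eqref{eq:equalizer} with $g_N$ and $\tau=1/4$. Let $K$ be a Lipschitz constant of $u_C$ and $u_D$. For $n\ge K/\min c$, we have
\[
ic_i\ge\pi_D(i)-u_D(0),\qquad (N-i)c_i\ge u_C(1)-\pi_C(i).
\]
Both brackets in Eq.~\eqref{eq:equalizer} then lie between $1/N$ and $2n+2\le4n$. The rule is therefore well defined, with $\varepsilon_N\ge1/(4N^2)$. By Eq.~\eqref{eq:drift}, it has $\delta_N=0$ and mean payoff $g_N$.

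\emph{Part (c).} Let $\psi^0$, $J^0$ and $\varepsilon^0_N$ belong to the rule of Eq.~\eqref{eq:linear} with $m=1/2$. The distribution $\psi^0$ is symmetric about $X=1/2$, and $\varepsilon^0_N$ is of order $1/N$. Put $z_i=2x_i-1$ and $\lambda_N=\sum_i\psi^0_iz_i^4/\sum_i\psi^0_iz_i^2\in[0,1]$. For fixed $s\in(0,1)$, let
\[
\psi_i=\psi^0_i\left[1+s\,(z_i^3-\lambda_Nz_i)\right].
\]
The polynomial $z^3-\lambda_Nz$ is bounded by $1$ in absolute value on $[-1,1]$, and it is orthogonal to $1$, $z$ and $z^2$ under $\psi^0$. Thus $\psi$ is a positive distribution with the same first two moments as $\psi^0$, so it has $g_C=g_D=g=(1-\rho)/2$. By Theorem~\ref{th:exact}, it belongs to an unexploitable rule.

Each $G^C_i(g)$ and $G^D_{i-1}(g)$ in Eq.~\eqref{eq:recursion} is either a sum of nonnegative terms, or minus the complementary sum, all of whose terms are then nonpositive. Passing from $\psi^0$ to $\psi$ therefore multiplies it by a factor in $[1-s,1+s]$. Consequently, $J_i/J^0_i$ changes by at most a factor $(1+s)/(1-s)$ from one index to the next. Normalize $J$ so that $\max_iJ_i/J_i^0=1-s$. All switching probabilities are then at most $1$, and
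\[
\varepsilon_N\ge\varepsilon_N^0\left(\frac{1-s}{1+s}\right)^{N}.
\]
For small $s$ and large $N$, this exceeds $e^{-\kappa N}$. By part (a), $\psi^0$ converges to $\mu_g$, and so $\lambda_N$ converges to some $\lambda$. The limit of $\psi$ is $[1+s(z^3-\lambda z)]\,\mu_g(dx)$ with $z=2x-1$. It has the same mean as $\mu_g$ but differs from it, so it is not a member of the family. \qed

\section{Derivation of Theorem~\ref{th:three}}\label{app:three}

\subsection{Unexploitability}

Give the states $D$, $C$ and $C^*$ the weights $0$, $1$ and $M$. In every row of Table~\ref{tab:rule}, the expected change in the weight of the updating individual is $P(k)$ if it currently defects and $P(k)-1$ if it currently cooperates. In a population with $i$ cooperators, these changes are $p_i$ and $-q_i$, with $p_i$ and $q_i$ as in Eq.~\eqref{eq:linear}. By Eq.~\eqref{eq:drift}, the total weight of the residents changes on average by $\tau[(1-\rho)m-\pi]/N$ per step, where $\pi$ is the payoff of the mutant. The total weight is bounded, so every mutant earns $(1-\rho)m$ in the long run. Hence $\delta=0$.

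\subsection{Concentration}

Now let everyone follow the rule. The state in which all defect can be reached from every state, so the stationary distribution is unique. Let $W$ and $Z$ be the numbers of individuals in $C$ and $C^*$. Then $i=W+Z$, and the total weight is $S=W+MZ$. For a function $\phi$ of the state, let $\gen\phi$ be $N$ times its expected change in one step, so that $\avg{\gen\phi}=0$. Rates below are measured in the same units. We have
\begin{equation}
\gen S=(N-i)p_i-iq_i=\theta_N(m-X),\qquad \theta_N=\frac{\theta N}{n+\theta}\to\theta,
\label{eq:LS}
\end{equation}
and hence $\avg{X}=m=A+\gamma$.

Let $a=\lceil An\rceil$. If $i<a$, nobody is satisfied. If $i\ge a$, all defectors are satisfied. The constants in $O(\cdot)$ below depend only on $\rho$ and $A$.

\emph{Step 1: Uncommitted cooperators are rarely present above the aspiration level.} For $j\ge a$, the rate of moving from $i=j$ to $j+1$ is at most $N/M$. If $W\ge1$, the rate of moving from $i=j+1$ to $j$ is at least $q_N=\theta(1-m)/(n+\theta)$. The stationary fluxes between these two levels are equal. Summing over $j\ge a$, we get
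\begin{equation}
\Pr(i>a,\ W\ge1)\le\frac{N}{Mq_N}=O(1/N).
\label{eq:above}
\end{equation}

\emph{Step 2: There are usually many committed cooperators.} For an integer $0\le z\le a$, take
\[
\phi=W\,\mathbf 1_{\{Z\le z\}}+M\min(Z,z+1).
\]
If $Z\le z$, then $\phi$ equals $S$ before and after each transition, except for a transition to $Z=z+1$. Such transitions have total rate at most $N/M$, and after them $\phi\ge S-N$. So $\gen\phi\ge\gen S-N^2/M$ in this case. If $Z=z+1$, then $\phi$ changes only when a commitment ends. This has rate at most $(z+1)/M$ and lowers $\phi$ by at most $M$, so $\gen\phi\ge-(z+1)$. If $Z>z+1$, then $\gen\phi=0$. From $\avg{\gen\phi}=0$, we obtain
\[
(z+1)\Pr(Z=z+1)\ge\theta_N\avg{(m-X)\mathbf 1_{\{Z\le z\}}}-\frac1N .
\]
If $i\le a$, then $m-X\ge\gamma-1/N$. If $i>a$ and $Z\le z$, then $W\ge1$, and Eq.~\eqref{eq:above} applies. Therefore, uniformly for $\sqrt N\le z\le a$,
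\[
(z+1)\Pr(Z=z+1)\ge\theta_N\gamma\Pr(Z\le\sqrt N)-O(1/N).
\]
Divide by $z+1$ and sum over these $z$. The left-hand sides add up to at most $1$, while $\sum1/(z+1)=\frac12\ln N+O(1)$. Hence
\begin{equation}
\Pr(Z\le\sqrt N)=O\!\left(\frac{1}{\gamma\ln N}\right)=O(\gamma).
\label{eq:committed}
\end{equation}

\emph{Step 3: Committed cooperators raise $X$ to the aspiration level.} For $i<a$ we have $X<A<m$, and
\[
\gen i=(N-i)p_i-Wq_i-\frac{Zq_i}{M}=\theta_N(m-X)+\left(1-\frac1M\right)Zq_i\ge\frac{q_aZ}{2},
\]
where $q_a\to1-A>0$. Take $\phi(i)=[(a-i)^+]^2$. It obeys $\phi(i\pm1)-\phi(i)\le\mp2(a-i)^++1$, and the total rate of transitions is at most $N$. Thus $\gen\phi\le N-q_aZ(a-i)^+$, which gives $\avg{Z(a-i)^+}\le N/q_a$. With Eq.~\eqref{eq:committed},
\[
\frac{\avg{(a-i)^+}}{N}\le\Pr(Z\le\sqrt N)+\frac{1}{q_a\sqrt N}=O(\gamma).
\]
Since $AN\le a+1$, it follows that $\avg{(A-X)^+}=O(\gamma)$. Finally,
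\[
\avg{|X-A|}=\avg{X-A}+2\avg{(A-X)^+}=O(\gamma),
\]
which is Eq.~\eqref{eq:three}. \qed

\begin{thebibliography}{99}
\bibitem{Gracia} C. Gracia-L\'azaro \emph{et al.}, Proc. Natl. Acad. Sci. USA \textbf{109}, 12922 (2012).
\bibitem{Grujic} J. Gruji\'c \emph{et al.}, Sci. Rep. \textbf{4}, 4615 (2014).
\bibitem{Posch} M. Posch, A. Pichler, and K. Sigmund, Proc. R. Soc. B \textbf{266}, 1427 (1999).
\bibitem{Du} J. Du, B. Wu, P. M. Altrock, and L. Wang, J. R. Soc. Interface \textbf{11}, 20140077 (2014).
\bibitem{Zhou} L. Zhou, B. Wu, J. Du, and L. Wang, Nat. Commun. \textbf{12}, 3250 (2021).
\bibitem{Foster} H. Foster, V. Knight, and S. Krapohl, \emph{The cooperation ceiling: Extrinsic population dynamics and the intrinsic escape}, arXiv:2606.31740.
\bibitem{LW} I. S. Lim and P. Wittek, \emph{Satisfied-defect, unsatisfied-cooperate: An evolutionary dynamics of cooperation led by aspiration}, arXiv:1808.09957.
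\bibitem{BNS} M. C. Boerlijst, M. A. Nowak, and K. Sigmund, Am. Math. Monthly \textbf{104}, 303 (1997).
\bibitem{PD} W. H. Press and F. J. Dyson, Proc. Natl. Acad. Sci. USA \textbf{109}, 10409 (2012).
\bibitem{EV} J. C. Ely and J. V\"alim\"aki, J. Econ. Theory \textbf{102}, 84 (2002).
\bibitem{Hilbe} C. Hilbe, A. Traulsen, B. Wu, and M. A. Nowak, \emph{Zero-determinant alliances in multiplayer social dilemmas}, arXiv:1404.2886.
\bibitem{SP} A. J. Stewart and J. B. Plotkin, Sci. Rep. \textbf{6}, 26889 (2016); arXiv:1407.1022.
\bibitem{LHG} F. Lesigang, C. Hilbe, and N. E. Glynatsi, \emph{Characterisation of reactive Nash equilibria in repeated additive games}, arXiv:2606.27653.
\bibitem{DGG} J. Doncel, N. Gast, and B. Gaujal, \emph{Discrete mean field games: Existence of equilibria and convergence}, arXiv:1909.01209.
\bibitem{CR} P. Cardaliaguet and C. Rainer, \emph{An example of multiple mean field limits in ergodic differential games}, arXiv:1907.09785.
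\bibitem{TZ} L. Tangpi and K. Zhang, \emph{The convergence problem for ergodic mean field games}, arXiv:2612.23040.
\bibitem{Hamilton} W. D. Hamilton, J. Theor. Biol. \textbf{7}, 1 (1964).
\bibitem{Queller} D. C. Queller, Nature \textbf{318}, 366 (1985).
\bibitem{FD} J. A. Fletcher and M. Doebeli, Proc. R. Soc. B \textbf{276}, 13 (2009).
\bibitem{Moran} P. A. P. Moran, Proc. Cambridge Philos. Soc. \textbf{54}, 60 (1958).
\bibitem{Kirman} A. Kirman, Q. J. Econ. \textbf{108}, 137 (1993).
\bibitem{Wright} S. Wright, Proc. Natl. Acad. Sci. USA \textbf{23}, 307 (1937).
\bibitem{Puterman} M. L. Puterman, \emph{Markov Decision Processes} (Wiley, New York, 1994).
\bibitem{GR} L. Goldstein and G. Reinert, J. Appl. Probab. \textbf{50}, 1187 (2013).
\end{thebibliography}

\end{document}
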